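\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\bb}{\boldsymbol\beta}
\newcommand{\bv}{\mathbf v}
\newcommand{\bz}{\mathbf z}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Pooled Convolutional Rank Regression over Decentralized Networks: Nearly Tight Worst-Case Communication Bounds in Fixed Dimension}
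\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rank regression compares all pairs of residuals, including pairs stored at different nodes of a network. This paper determines how many bits are needed to minimize the pooled rank criterion to accuracy $\eps$ on worst-case data, scaled so that the minimum is at most one. The answer is an explicit packing quantity, valid for every connected network and every allocation of sample sizes. It covers the unsmoothed loss and the Gaussian convolution loss. For protocols with polynomially many rounds, it is tight up to a factor polynomial in the dimension and in logarithms of the other parameters. With $m$ nodes and large equal local samples, the unsmoothed cost is $m+m^{4/5}\eps^{-2/5}$ on networks of polylogarithmic diameter and $m\eps^{-2/5}$ on a path. Gaussian smoothing at a fixed bandwidth lowers the exponent of $1/\eps$ to $2/7$, and no symmetric kernel with exponential tails does better. In contrast, a criterion that keeps only within-node pairs has cost polylogarithmic in $1/\eps$. We also determine the cost of the pooled Wilcoxon score on every network, up to logarithmic factors. Its exponent is $2/3$.
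\end{abstract}

\section{Introduction}

Data held by separate institutions are often analyzed over a network in which each site talks only to its neighbors. A basic goal is to reproduce the fit that would have been obtained from the pooled data. For a convex loss that is a sum over observations this is inexpensive: the number of bits grows only polylogarithmically with the required accuracy \citep{tl1987,vww2020}.

Rank regression \citep{jaeckel1972,hm2010} is a standard choice under heavy-tailed noise. It was extended to sparse models by \citet{wang2020}, and \citet{zhou2024} smoothed its loss to obtain convolutional rank regression (CRR). These criteria are sums over \emph{pairs} of observations, so they do not split into local terms.

Existing distributed methods work around this difficulty. \citet{lzy2026} start from the pooled CRR criterion and develop a consensus ADMM for decentralized networks. The objective that they solve contains only within-node pairs, and it is a different function. For example, its loss does not involve the coefficient of a covariate that is constant within each node. \citet{zzy2026a,zzy2026b} build a surrogate loss whose minimizer is asymptotically equivalent to the pooled estimator under a sampling model. Cross-node pairs can also be reached by circulating observations \citep{colin2016} or by securely evaluating a selection of them \citep{sr2026}. These papers leave open what the pooled fit costs, how the cost depends on the network, and whether smoothing reduces it.

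The closest results on communication concern the evaluation of a single number. \citet{gopalan2025} study two parties who hold the laws of $X$ and $Y$ and estimate $\E f(X,Y)$. They introduce a debiasing protocol, and the two-party exponents $2/3$ for comparisons and $2/5$ for $|x-y|$ should be credited to them. For many parties with a coordinator, tight bounds are known for norms of general vectors \citep{wz2012,wxz2026}. There the Euclidean norm costs about $m\eps^{-2}$ bits. \citet{huang2011} give sampling protocols for quantiles over sensor networks, and \citet{crr2014} show how to obtain topology-dependent lower bounds by adding over cuts.

We answer the three questions above for worst-case data. One quantity, $\cC(\eps,h)$ in \eqref{eq:C}, describes the joint effect of the graph, the local sample sizes, the accuracy $\eps$ and the bandwidth $h$. For $h=0$ and for the Gaussian kernel, we construct a protocol that minimizes the pooled criterion with $\cC(\eps,h)$ bits, times a polynomial in the dimension $p$ and in logarithms. We prove a matching lower bound, up to logarithms, for all randomized interactive protocols with polynomially many rounds. It holds already for $p=1$, and for every symmetric kernel with exponential tails. To our knowledge these are the first matching bounds for fitting a pooled rank regression, even with two nodes. We do not determine the best dependence on $p$.

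Section 2 sets up the problem and describes the protocol. Section 3 states the upper and lower bounds. Section 4 evaluates them on particular networks, and Section 5 concludes. Proofs are in the Appendix.

\section{Pooled convolutional rank regression over a network}

\subsection{Notation and definitions}

Vectors and matrices are bold. For $q>0$ put $\|\bv\|_q=(\sum_I|v_I|^q)^{1/q}$, and let $|\bv|$ be the vector of absolute values. The vector $[\bv]_k$ keeps the $k$ entries of $\bv$ that are largest in absolute value, with ties broken by index, and sets the others to zero. The letters $c,C$ denote positive absolute constants that may change between occurrences.

Throughout, $N$ is the total sample size, $\eps\in(0,1/4]$ is the accuracy, and $U\ge N$ bounds the magnitude of the inputs. We put $\Lambda=\log(NU/\eps)$. The notation $\tO(\cdot)$ hides a factor $\Lambda^C$.

\subsection{Convolutional rank regression}

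The data are $(\mathbf x_i,y_i)\in\R^p\times\R$, $i=1,\dots,N$, with residuals $e_i(\bb)=y_i-\mathbf x_i^\top\bb$. Let $V$ have a symmetric kernel density $K$, and put $l_h(u)=\E|u+hV|$. The pooled loss and the penalized criterion are
\begin{equation}\label{eq:Q}
L_h(\bb)=\frac1{N^2}\sum_{i,j=1}^N l_h\{e_i(\bb)-e_j(\bb)\},\qquad
Q(\bb)=L_h(\bb)+\lambda\|\bb\|_1 .
\end{equation}
The case $h=0$ is ordinary Wilcoxon rank regression. The usual version omits $i=j$ and divides by $N(N-1)$. It differs from $L_h$ by an additive constant and a factor between one and two. We call $\widehat\bb$ an \emph{$\eps$-solution} if $Q(\widehat\bb)\le\min Q+\eps$.

\subsection{Distributed data and decentralized network}

The network is a graph $\mathcal G=(\cN,\mathcal E)$ with $m$ nodes and hop distance $\dist$. Node $l$ holds $n_l$ observations. The \emph{mass} of a node set $A$ is $w(A)=\sum_{l\in A}n_l/N$.

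A protocol runs in synchronous rounds. In each round a node may send a bit string, or nothing, to each neighbor. Its messages may depend on its own data, on the messages it has received, and on shared random bits. Local computation is free. The \emph{cost} is the expected total number of bits, maximized over the admissible data. A protocol \emph{computes} an answer if, for every admissible data set, all nodes output a common valid answer with probability at least $2/3$.

For $A\subseteq\cN$ and an integer $r\ge1$, let $A^{[r]}=\{l:\dist(l,A)<r\}$. An \emph{$(r,M,\omega)$-packing}, with $M\ge1$ and $\omega>0$, is a collection of node sets $A_1,\dots,A_M$ such that
\[
w(A_j)\ge\omega,\qquad w(A_j^{[r]})\le\tfrac12,\qquad A_1^{[r]},\dots,A_M^{[r]}\text{ are pairwise disjoint}.
\]
In a connected graph each $A_j^{[r]}$ contains at least $r$ nodes, because it is not the whole graph. Hence every packing satisfies
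\begin{equation}\label{eq:basic}
rM\le m,\qquad M\omega\le1 .
\end{equation}
The central quantity of the paper is
\begin{equation}\label{eq:C}
\cC(\eps,h)=m+\max_{(r,M,\omega)}\ rM\,\min\left\{\omega N,\ \Big(\frac{\omega\sqrt M}{\eps}\Big)^{2/5},\ \frac1{M\omega h}\right\},
\end{equation}
where the maximum is over all packings and $1/0=\infty$. Informally, $M$ groups of nodes must each send a message over a distance $r$. The three terms correspond to sending raw residuals, a randomized summary, or a complete description of a smooth function.

\subsection{Aggregation by rounding and correction}\label{sec:alg}

We will reduce the pooled loss to squared norms of the following kind. Observation $i$ carries a vector $\bv_i\in\R^D$. Some observations are \emph{active}, and the others have $\bv_i=\mathbf 0$. Let $Nt(A)$ be the number of active observations held in $A$, and put $t=t(\cN)$. For an exponent $q\in\{2/3,1\}$ we assume
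\begin{equation}\label{eq:sparse}
\Big\|\sum_{i\text{ held in }A}|\bv_i|\Big\|_q\le t(A)\qquad\text{for every }A\subseteq\cN .
\end{equation}
The target is $\|\bv\|_2^2$, where $\bv=\sum_i\bv_i$. Put $s=2/q-1/2$, so that $s=5/2$ or $s=3/2$.

Messages follow a hierarchy of clusters. Let $L=\lfloor\log_2m\rfloor+1$ and $B=10L$.

\begin{lemma}\label{lem:tree}
Every connected graph has partitions $\mathcal P_0,\mathcal P_1,\dots$ of its nodes, each coarser than or equal to the previous one, with the following properties. The clusters of $\mathcal P_0$ are singletons. The clusters of $\mathcal P_i$ have diameter at most $B^{i+1}$ in the metric $\dist$. Each $\mathcal P_i$ splits into at most $L$ families, and within a family the sets $A^{[B^i]}$ are pairwise disjoint.
\end{lemma}

Call $A\in\mathcal P_i$ \emph{light} if $w(A^{[B^i]})\le1/2$. Subclusters of light clusters are light, and no cluster is light once $B^i\ge m$. We form a tree of depth $O(\Lambda)$ from a root and the light clusters, each labeled by its level. The parent of $A$ is the cluster containing it at the next level if that cluster is light, and is the root otherwise.

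A light cluster is hosted by any one of its nodes. The root is hosted by the center $o$ of a smallest-radius ball of mass greater than $1/2$. A singleton that is not light must be $\{o\}$, and its data are assigned to the root. All other data are assigned to the singleton clusters.

Clusters with $t(A)=0$ are ignored. The others are grouped into \emph{classes} by level, by family, and by the power of two $\omega$ with $\omega\le t(A)<2\omega$. A class of $M$ clusters at level $i$ is a $(B^i,M,\omega)$-packing with $M\omega\le t$. For $A$ in such a class define
\[
\kappa_A=\big\lceil(\omega\sqrt M/\eps)^{1/s}\big\rceil,\qquad
k_A=\min\{\kappa_{A'}:A'=A\text{ or }A'\text{ is a light ancestor of }A\}.
\]
Let $\delta_A$ be the power of two with $t(A)k_A^{-1/q}\le\delta_A<2t(A)k_A^{-1/q}$.

\begin{algorithm}[H]
\caption{Estimation of $\|\bv\|_2^2$}\label{alg}
\begin{algorithmic}[1]
\State Compute the numbers $t(A)$, the class sizes and the budgets $k_A$.
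\State For each maximal cluster with $Nt(A)\le\min(k_A,D)$, send descriptions of its active vectors to its parent. Remove this cluster and its descendants.
\State Proceed from the leaves upward. Each cluster adds the vectors that it holds or receives. If $k_A<D$, it rounds each entry, independently and without bias, to one of the two adjacent multiples of $\delta_A$. It stores the rounding error $\bzeta_A$, which is zero if $k_A\ge D$, and sends the nonzero entries to its parent. The root obtains $\widehat\bv=\bv+\sum_A\bzeta_A$.
\State Repeat Step 3 independently to obtain $\widehat\bv'$ and $\bzeta_A'$.
\State Proceed from the root downward. Each cluster receives $[\widehat\bv]_{k_A}$ and $[\widehat\bv']_{k_A}$.
\State Sum along a spanning tree and broadcast
\[
\widehat E=\langle\widehat\bv,\widehat\bv'\rangle-\sum_A\big\{\langle[\widehat\bv]_{k_A},\bzeta_A'\rangle+\langle[\widehat\bv']_{k_A},\bzeta_A\rangle\big\}.
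\]
\end{algorithmic}
\end{algorithm}

Step 5 is possible because budgets do not increase from parent to child. Step 6 uses the debiasing idea of \citet{gopalan2025}. In a network it is too expensive to return the whole summary to every cluster, so each cluster receives only a truncation whose length matches its own budget.

\section{Theoretical properties}

We use the following conditions.

\begin{assumption}\label{a:net}
The graph $\mathcal G$ is connected, $m\ge2$, and every $n_l\ge1$. The graph, the sample sizes, the kernel and the parameters $p,U,\eps,h,\lambda$ are known to all nodes.
\end{assumption}

\begin{assumption}\label{a:ker}
The bandwidth satisfies $0\le h\le1/4$. The kernel is symmetric, and $\PP(|V|>u)\le2e^{-u}$ for all $u\ge0$.
\end{assumption}

\begin{assumption}\label{a:data}
All $|x_{ij}|$ and $|y_i|$ are at most $U$, and $0\le\lambda\le U$. The criterion $Q$ has a minimizer of Euclidean norm at most $U$, and $\min Q\le1$.
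\end{assumption}

Assumption \ref{a:ker} covers the Gaussian and Epanechnikov kernels. After rescaling, it covers every symmetric kernel with exponential tails. In Assumption \ref{a:data}, the bound $U$ enters only through its logarithm. The condition $\min Q\le1$ fixes the unit in which $\eps$ and $h$ are measured. No sampling model, design condition or similarity between nodes is assumed.

The first result evaluates the pooled loss at a coefficient vector known to all nodes. Its cost does not depend on $p$.

\begin{theorem}[Evaluation]\label{thm:eval}
Let Assumptions \ref{a:net} and \ref{a:ker} hold, with $h=0$ or $K$ the standard Gaussian density. Suppose that the residuals satisfy $|e_i|\le U$ and $N^{-1}\sum_i|e_i-\bar e|\le4$, where $\bar e$ is their mean. Then $L_h$ can be computed to within $\eps$ at cost $\tO\{\cC(\eps,h)\}$ in $\tO(m)$ rounds.
\end{theorem}

These evaluations are enough to fit the regression.

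\begin{theorem}[Fitting]\label{thm:fit}
Let Assumptions \ref{a:net}--\ref{a:data} hold, with $h=0$ or $K$ the standard Gaussian density. Then an $\eps$-solution can be computed at cost at most $(p\Lambda)^C\,\cC(\eps,h)$ in at most $(p\Lambda)^Cm$ rounds.
\end{theorem}

The next theorem shows that \eqref{eq:C} is also necessary, separately for each network and each allocation of sample sizes.

\begin{theorem}[Lower bound]\label{thm:low}
Let Assumptions \ref{a:net} and \ref{a:ker} hold, with any $p\ge1$ and with $\lambda=0$. Suppose that a protocol with at most $T$ rounds computes an $\eps$-solution for all data satisfying Assumption \ref{a:data}. Then its cost is at least
\[
\frac{c\,\cC(\eps,h)}{\Lambda^3(\Lambda+\log T)} .
\]
\end{theorem}

The term $\log T$ accounts for information carried by the timing of messages. For fixed $p$ and polynomially many rounds, Theorems \ref{thm:fit} and \ref{thm:low} match up to a power of $\Lambda$. In the same sense, the Gaussian kernel needs the least communication among the kernels of Assumption \ref{a:ker}.

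\begin{remark}
A criterion containing only within-node pairs can be evaluated by adding $m$ numbers along a spanning tree. Under the normalization of Assumption \ref{a:data}, Lemma \ref{lem:opt} then minimizes it with $(p\Lambda)^Cm$ bits. The second term of \eqref{eq:C} is therefore the price of the cross-node pairs.
\end{remark}

The method also applies to the pooled Wilcoxon score
\[
W=\frac1{N^2}\sum_{i,j}(x_i-x_j)\operatorname{sign}(e_i-e_j).
\]
Up to sign, this is a coordinate of a subgradient of $L_0$. For binary $x_i$ it is the centered Mann--Whitney statistic. Put
\[
\cC_W(\eps)=m+\max_{(r,M,\omega)}rM\min\big\{\omega N,\ (\omega\sqrt M/\eps)^{2/3}\big\}.
\]

\begin{theorem}[Wilcoxon score]\label{thm:W}
Let Assumption \ref{a:net} hold, and consider all data with $x_i\in[0,1]$ and integer $e_i\in[1,U]$. Then $W$ can be computed to within $\eps$ at cost $\tO\{\cC_W(\eps)\}$ in $\tO(m)$ rounds. Every protocol that does so in at most $T$ rounds has cost at least $c\,\cC_W(\eps)/\{\Lambda(\Lambda+\log T)\}$.
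\end{theorem}

\section{Consequences for particular networks}

In this section all nodes hold $n$ observations. Statements about cost refer to fixed $p$ and the setting of Theorems \ref{thm:fit} and \ref{thm:low}, and they ignore powers of $\Lambda$. Define
\[
\Psi(n,\eps,h)=\min\big\{n,\ \eps^{-2/5},\ (\eps h)^{-2/7},\ (n/h)^{1/2}\big\}.
\]

\begin{corollary}\label{cor}
Let Assumption \ref{a:net} hold with equal local sample sizes.
\begin{enumerate}
\item[(a)] If $\mathcal G$ has diameter $d_{\mathcal G}$, then
\[
1\le\frac{\cC(\eps,h)}{m\{1+\Psi(n,\sqrt m\,\eps,h)\}}\le d_{\mathcal G}.
\]
\item[(b)] If $\mathcal G$ is a path, then $\cC(\eps,h)\asymp m\{1+\Psi(N,\eps,h)\}$.
\item[(c)] If $n\ge\eps^{-2/5}$, then $\cC(\eps,0)=m+\Gamma\eps^{-2/5}$, where $\Gamma=\max rM^{6/5}\omega^{2/5}$ over all packings. Always $m^{4/5}\le\Gamma\le m$, and $\Gamma\asymp m^{4/5}$ on a square grid.
\end{enumerate}
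\end{corollary}

\subsection{Effect of network topology}

For large $n$ and $h=0$, the cost is $m+m^{4/5}\eps^{-2/5}$ on complete graphs, stars, expanders and square grids. On a path it is $m\eps^{-2/5}$. The spectral gap, which governs the speed of consensus iterations, does not determine the number of bits. For instance, two cliques joined by one edge have diameter three and cost the same as a complete graph.

\subsection{Effect of bandwidth}

Consider a network of polylogarithmic diameter. With large $n$ and a fixed Gaussian bandwidth, the cost falls to $m+m^{6/7}\eps^{-2/7}$. It remains polynomial in $1/\eps$ although the loss is analytic. The reason is that a small fraction of the residuals can be spread over many bandwidths while the criterion stays bounded.

At the high accuracy $\eps=N^{-3}$, the cost per node is $\min\{n,\sqrt{n/h}\}$. Without smoothing it is proportional to the local sample size. A fixed bandwidth reduces it to the square root of that size.

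\subsection{Effect of the number of nodes}

Under a linear model with fixed $p$, differences of order $1/N$ in the criterion determine rank tests and confidence regions \citep{hm2010}. Take $\eps=1/N$ and $h=0$ on a network of polylogarithmic diameter. The worst-case cost per node is then $\min\{n,m^{1/5}n^{2/5}\}$. It is much smaller than $n$ when $m\ll n^3$, and it is of order $n$ once $m\ge n^3$.

\section{Conclusion}

In fixed dimension, the packing quantity \eqref{eq:C} gives the worst-case bit cost of pooled rank regression on every connected network, up to logarithmic factors and for polynomially many rounds. This holds without smoothing and with Gaussian smoothing.

Two limitations remain. The polynomial in $p$ in Theorem \ref{thm:fit} is large and has not been optimized, so that theorem gives no saving when $p$ is comparable to $N$. Also, the lower bound concerns reproducing the pooled fit on arbitrary data. It does not rule out cheaper estimators that are asymptotically equivalent to the pooled one under a sampling model.

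\appendix
\section{Analysis of the aggregation protocol}

\begin{proof}[Proof of Lemma \ref{lem:tree}]
We use the ball-growing argument from network decomposition \citep[see][]{ls1993}. Given $\mathcal P_{i-1}$, mark one node in each cluster, and put $\rho=4B^i$.

A sweep starts with all ungrouped marks available. Pick an available mark. Take the least $j\ge0$ for which the ball of radius $(j+1)\rho$ around it contains at most twice as many available marks as the ball of radius $j\rho$. Then $j\le\log_2m$. The available marks in the inner ball form a group, and all marks in the outer ball become unavailable. Repeat until no mark is available.

The groups of one sweep are more than $\rho$ apart and contain at least half of the marks with which the sweep started. Thus $L$ sweeps group all marks. Merge the clusters whose marks are in the same group, and let each sweep define a family. The new clusters have diameter at most $2\rho L+2B^i\le B^{i+1}$. Those in one family are more than $\rho-2B^i=2B^i$ apart, so their neighborhoods are disjoint.
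\end{proof}

\begin{lemma}\label{lem:agg}
Suppose that \eqref{eq:sparse} holds and $\log D=O(\Lambda)$. Suppose also that each $\bv_i$ is determined by $\tO(1)$ bits and has dyadic entries with $\tO(1)$ binary digits. Then Algorithm \ref{alg} satisfies $|\widehat E-\|\bv\|_2^2|\le C\Lambda^3t\eps$ with probability at least $0.9$. It uses $\tO(m)$ rounds, and its cost is
\[
\tO\Big(m+\max_{(r,M,\omega):\,M\omega\le t}rM\min\{\omega N,(\omega\sqrt M/\eps)^{1/s},D\}\Big).
\]
\end{lemma}

\begin{proof}
The case $t=0$ is trivial, so let $t>0$.

\emph{Budgets.} There are $O(\Lambda^3)$ classes, and $\sum t(A)^2\kappa_A^{-2s}\le4\eps^2$ within each class. The sum of $t(A)^2$ over a cluster $A'$ and its descendants is at most $C\Lambda t(A')^2$. Each $k_A$ equals $\kappa_{A'}$ for $A'=A$ or for an ancestor $A'$. Therefore
\begin{equation}\label{eq:budget}
\mathcal V:=\sum_At(A)^2k_A^{-2s}\le C\Lambda^4\eps^2,\qquad \sum_At(A)^2\le C\Lambda t^2 .
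\end{equation}

\emph{Rounding.} Put $a_{A,I}=\sum_{i\text{ held in }A}|v_{i,I}|$. Unbiased rounding to adjacent points of a grid containing zero preserves the expected absolute value. By induction up the tree, entry $I$ at cluster $A$ has expected absolute value at most $a_{A,I}$, both before and after rounding.

Suppose that $A$ rounds, and put $\pi_{A,I}=\min(1,a_{A,I}/\delta_A)$. The transmitted entry is nonzero with probability at most $\pi_{A,I}$, and $\sigma_{A,I}:=\E\zeta_{A,I}^2\le\delta_A^2\pi_{A,I}$. Since $\min(1,x)\le x^q$, condition \eqref{eq:sparse} gives
\begin{equation}\label{eq:round}
\sum_I\pi_{A,I}\le k_A,\qquad\sum_I\sigma_{A,I}\le\delta_A^2k_A,\qquad\sum_I\sigma_{A,I}^2\le\delta_A^4k_A .
\end{equation}
Taken in the order of rounding, the variables $\zeta_{A,I}$ are martingale differences. They are therefore centered and uncorrelated. Jensen's inequality gives $\E\|\widehat\bv\|_q^q\le t^q$. Hence $\|\widehat\bv\|_q$ and $\|\widehat\bv'\|_q$ are both at most $Ct$ with probability at least $0.98$.

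\emph{Error.} Write $\bzeta=\sum_A\bzeta_A$ and $\bzeta'=\sum_A\bzeta_A'$. Expanding $\|\bv\|_2^2=\langle\widehat\bv-\bzeta,\widehat\bv'-\bzeta'\rangle$ gives
\[
\widehat E-\|\bv\|_2^2=\sum_A\langle\widehat\bv-[\widehat\bv]_{k_A},\bzeta_A'\rangle+\sum_A\langle\widehat\bv'-[\widehat\bv']_{k_A},\bzeta_A\rangle-\langle\bzeta,\bzeta'\rangle .
\]
We have $\|\widehat\bv-[\widehat\bv]_k\|_\infty\le k^{-1/q}\|\widehat\bv\|_q$. Conditionally on $\widehat\bv$, the first sum thus has second moment at most
\[
\|\widehat\bv\|_q^2\sum_Ak_A^{-2/q}\delta_A^2k_A\le4\|\widehat\bv\|_q^2\,\mathcal V,
\]
because $4/q-1=2s$. The second sum is handled in the same way. For the last term, independence, Minkowski's inequality and \eqref{eq:round} give
\[
\E\langle\bzeta,\bzeta'\rangle^2=\sum_I\Big(\sum_A\sigma_{A,I}\Big)^2\le\Big(\sum_A\delta_A^2k_A^{1/2}\Big)^2\le16\Big(\sum_At(A)^2k_A^{-s}\Big)^2 .
\]
By Cauchy--Schwarz, this is at most $16\,\mathcal V\sum_At(A)^2$. The error bound now follows from \eqref{eq:budget} and Chebyshev's inequality.

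\emph{Cost.} The host of a light cluster at level $i$ is within distance $4B^{i+2}$ of the host of its parent. This is clear when the parent is light. Otherwise the ball of radius $2B^{i+2}$ around the host has mass above $1/2$. The ball of that radius around $o$ also has mass above $1/2$, so the two balls meet.

By \eqref{eq:basic}, sending one number along every tree edge costs $\tO(m)$. Step 1 needs two such passes and $O(\Lambda^3)$ sums along a spanning tree, so it costs $\tO(m)$. So does Step 6. In Steps 2--5, a cluster exchanges $O(\min\{Nt(A),k_A,D\})$ items with its parent in expectation, by \eqref{eq:round} and the rule in Step 2. Each item has $\tO(1)$ bits and travels a distance $\tO(B^i)$. Summing over each class gives the stated cost; the ceilings in $\kappa_A$ contribute $\tO(m)$ by \eqref{eq:basic}. Each level of each pass takes at most $m$ rounds.
\end{proof}

\section{Proof of Theorem \ref{thm:eval}}

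At cost $\tO(m)$, subtract an approximation of $\bar e$ from the residuals. Then round them to a dyadic grid of mesh between $\eps/20$ and $\eps/10$. This changes $L_h$ by at most $\eps/10$. We may now assume that $|e_i|\le3U$, that $N^{-1}\sum|e_i|\le5$, and that each residual has $O(\Lambda)$ bits.

Let $Y$ be a uniformly chosen residual plus $hZ/\sqrt2$, where $Z$ is an independent standard normal variable. If $Y'$ is an independent copy, then $L_h=\E|Y-Y'|=2\int\PP(Y\le x)\PP(Y>x)\,dx$. Hence
\[
L_h=2\E|Y|-2\int_0^\infty\PP(Y>x)^2dx-2\int_0^\infty\PP(Y<-x)^2dx .
\]
The first term is a sum over nodes and costs $\tO(m)$. By symmetry it suffices to treat the first integral.

Cover $[0,3U+\Lambda]$ by the $O(\Lambda)$ intervals $[0,1],[1,2],[2,4],\dots$. Fix one of them, $J=[x_0,x_0+R]$. Call observation $i$ active if $e_i\ge x_0-\Lambda$. Markov's inequality gives
\begin{equation}\label{eq:tail}
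t\le C\Lambda/R .
\end{equation}
Put $f_i(x)=\PP(e_i+hZ/\sqrt2>x)$ and $f=N^{-1}\sum_{i\text{ active}}f_i$. Since $\PP(hZ/\sqrt2>u)\le e^{-16u^2}$, the inactive observations and the uncovered half-line contribute less than $\eps/100$ in total. It remains to estimate each $\int_Jf^2$ to within $c\eps/\Lambda$.

\emph{Approximation.} Divide $J$ dyadically into equal intervals of length between $\mu/2$ and $\mu$, where $\mu=\max(h,c'\eps/\Lambda)$ and $c'$ is a small constant. Let $\mathcal F$ be the space of functions that are polynomials of degree less than $d=\lceil C\Lambda\rceil$ on each of these intervals. We claim that the squared $L^2(J)$ distance from $f$ to $\mathcal F$ is at most $c'\eps/\Lambda$.

The function $f$ is monotone with values in $[0,1]$, so piecewise constants give squared error at most $\mu$. This proves the claim unless $\mu=h$. In that case $f$ is entire and is bounded by an absolute constant on the strip $|\operatorname{Im}x|\le h$. By Cauchy's estimate, its Taylor polynomials at the midpoints have uniform error at most $C2^{-d}$, which again proves the claim.

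The dimension $D$ of $\mathcal F$ satisfies $\log D=O(\Lambda)$ and $D\le2dR/h$. By \eqref{eq:tail},
\begin{equation}\label{eq:D}
D\le\frac{C\Lambda^2}{M\omega h}\qquad\text{whenever }M\omega\le t .
\end{equation}

\emph{Sparsity.} Use the multiwavelet basis of $\mathcal F$ \citep{alpert1993}. It consists of $d$ orthonormal polynomials on $J$ and, for each dyadic interval $I$ that is subdivided, $d$ further functions. These are supported on $I$, are polynomial on each half of $I$, and are orthogonal to all polynomials of degree less than $d$ on $I$. Together they form an orthonormal basis.

Each coefficient of $f_i$ belonging to $I$ is at most $|I|^{1/2}\operatorname{osc}_I(f_i)$ in absolute value, where the oscillation is taken over the interior of $I$. For a node set $A$, let $o_I=N^{-1}\sum\operatorname{osc}_I(f_i)$, summed over the active observations held in $A$. Monotonicity gives $\sum_Io_I\le t(A)$ on each dyadic level. On each level, H\"older's inequality therefore yields
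\[
\sum_I\big(|I|^{1/2}o_I\big)^{2/3}\le\Big(\sum_I|I|\Big)^{1/3}\Big(\sum_Io_I\Big)^{2/3}\le R^{1/3}t(A)^{2/3}.
\]
Each of the first $d$ coefficients of $f_i$ is at most $R^{1/2}$ in absolute value, and there are $O(\Lambda)$ levels. Put $H=C\Lambda^3R^{1/2}$, and for active $i$ let $\bv_i$ be the coefficient vector of $f_i/(NH)$. Then \eqref{eq:sparse} holds with $q=2/3$. Truncating the entries toward zero after $C\Lambda$ binary digits preserves \eqref{eq:sparse} and changes $H^2\|\bv\|_2^2$ by at most $c'\eps/\Lambda$.

\emph{Conclusion.} Apply Lemma \ref{lem:agg} with accuracy $\eps'=\eps/\Lambda^C$. By \eqref{eq:tail}, the error in $H^2\|\bv\|_2^2$ is at most $CH^2\Lambda^3t\eps'\le c'\eps/\Lambda$. By \eqref{eq:D}, the cost is $\tO\{\cC(\eps',h)\}$. This is $\tO\{\cC(\eps,h)\}$, because
\begin{equation}\label{eq:scale}
\cC(\eps/a,h)\le a^{2/5}\cC(\eps,h)\qquad(a\ge1).
\end{equation}
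Medians of $O(\Lambda)$ repetitions make the estimates for all intervals simultaneously accurate with probability at least $2/3$. \qed

\section{Proof of Theorem \ref{thm:fit}}

To preserve the exponent of $\eps$, we need a minimization method that tolerates evaluation errors linear in $\eps$. The next lemma combines the derivative-free ellipsoid approach of \citet{ny1983} with the random finite differences of \citet{lsv2018}.

\begin{lemma}\label{lem:opt}
Let $f:\R^p\to[0,\infty)$ be convex and $3U\sqrt p$-Lipschitz. Suppose that its minimum $f^*\le1$ is attained at a point of norm at most $U$. There are $\nu\ge(p\Lambda)^{-C}$ and a randomized algorithm with the following properties. It queries at most $(p\Lambda)^C$ points, each of norm at most $\exp\{(p\Lambda)^C\}$. If every answer $F$ satisfies
\begin{equation}\label{eq:oracle}
|F-f|\le\nu\{\eps+(f-2)_+\},
\end{equation}
then with probability at least $0.9$ it returns a point at which $f\le f^*+3\eps$.
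\end{lemma}

\begin{proof}
We use the shallow-cut property of ellipsoids \citep[Chapter 3]{gls1988}. For a unit vector $\mathbf a$, the set $\{\|\mathbf u\|_2\le1:\mathbf a^\top\mathbf u\le1/(2p)\}$ is contained in an ellipsoid that has at most $e^{-c/p}$ times the volume of the unit ball and lies in the ball of radius two.

Start with the ball $E_0$ of radius $U+1$, and perform $T_0=\lceil Cp^2(\Lambda+\log p)\rceil$ cuts. All ellipsoids lie within distance $3^{T_0}(U+1)$ of the origin. At each stage, query the center of the current ellipsoid. Let $F_{\min}$ be the smallest answer at a center so far, and put $\theta=\min(2,F_{\min})-\eps$. This level never increases. We keep $E_0\cap\{f\le\theta\}$ inside the current ellipsoid.

Use coordinates in which the current ellipsoid is the unit ball, with unit coordinate vectors $\mathbf d_j$. Put
\[
\rho=(C_1pT_0)^{-1},\qquad\eta=\frac{\rho^2}{10^5p^2T_0},\qquad\nu=\frac{\eta}{160p},
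\]
where $C_1$ is a large constant. Start at $\mathbf x=\mathbf 0$. While one of the points $\mathbf x\pm\rho\mathbf d_j$ has a value of $F-\theta$ more than twice the value at $\mathbf x$, move to it. The initial value is at least $\eps$, and all values in the unit ball are at most $e^{CT_0}$. So there are at most $CT_0$ moves, and the final point satisfies $\|\mathbf x\|_2+\rho\le1/(2p)$.

Let $\Delta=F(\mathbf x)-\theta\ge\eps$ at the final point. By \eqref{eq:oracle} and $\theta\le2$, we have $f-\theta\le3\Delta$ at all the points $\mathbf x\pm\rho\mathbf d_j$. By convexity this also holds on the $\ell_1$ ball of radius $\rho$ around $\mathbf x$. On that ball the answers therefore have error at most $4\nu\Delta$. It follows that $f(\mathbf x\pm\rho\mathbf d_j)-f(\mathbf x)\le2\Delta$, and convexity gives
\[
|f(\mathbf y)-f(\mathbf x)|\le2\Delta\|\mathbf y-\mathbf x\|_1/\rho\qquad(\|\mathbf y-\mathbf x\|_1\le\rho).
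\]
In particular, the partial derivatives of $f$ are bounded by $8\Delta/\rho$ on the $\ell_1$ ball of radius $\rho/2$.

Draw $\mathbf y$ uniformly from $\mathbf x+[-\rho/(8p),\rho/(8p)]^p$. Then $f(\mathbf y)\ge\theta+\Delta/2$, and $f$ is differentiable at $\mathbf y$ almost surely. Put $\widehat g_j=\{F(\mathbf y+\eta\mathbf d_j)-F(\mathbf y)\}/\eta$. By convexity,
\[
|\widehat g_j-\partial_jf(\mathbf y)|\le\partial_jf(\mathbf y+\eta\mathbf d_j)-\partial_jf(\mathbf y)+8\nu\Delta/\eta .
\]
Integration over $y_j$ shows that the difference of derivatives has expectation at most $64p\eta\Delta/\rho^2$. By Markov's inequality, $\|\widehat{\mathbf g}-\nabla f(\mathbf y)\|_1\le\Delta/10$ except with probability $1/(10T_0)$. On this event every $\mathbf u$ in the unit ball with $f(\mathbf u)\le\theta$ satisfies
\[
\widehat{\mathbf g}^\top(\mathbf u-\mathbf y)\le f(\mathbf u)-f(\mathbf y)+\Delta/5<0 .
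\]
Since $\|\mathbf y\|_2\le1/(2p)$, this is a shallow cut. If $\widehat{\mathbf g}=\mathbf 0$, no such $\mathbf u$ exists and any cut is valid.

With probability at least $0.9$, all cuts are valid. The last ellipsoid has smaller volume than a ball of radius $\eps/(3U\sqrt p)$. Such a ball around the minimizer lies in $E_0\cap\{f\le f^*+\eps\}$, so the final level satisfies $\theta<f^*+\eps$. Hence $F_{\min}<f^*+2\eps$, and by \eqref{eq:oracle} the best center has $f\le f^*+3\eps$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fit}]
One node runs the algorithm of Lemma \ref{lem:opt} on $f=Q$, and stops if the stated bounds on the queries are exceeded. It broadcasts each query with $(p\Lambda)^C$ bits, so that rounding the query changes $Q$ by at most $\nu\eps/4$. This node can evaluate the penalty itself. It remains to estimate $L_h$ at the rounded query with half the error allowed in \eqref{eq:oracle}.

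Let $\sigma=N^{-1}\sum|e_i-\bar e|$. Jensen's inequality gives $\sigma\le L_0\le Q$. Two sums along a spanning tree give $\widehat\sigma$ with $|\widehat\sigma-\sigma|\le1/2$.

If $\widehat\sigma\le7/2$, apply Theorem \ref{thm:eval} with accuracy $\nu\eps/2$. By \eqref{eq:scale}, the cost is at most $(p\Lambda)^C\cC(\eps,h)$.

Otherwise $\sigma>3$ and $Q-2\ge\sigma/3$. Divide the residuals and the bandwidth by $\widehat\sigma$, and apply Theorem \ref{thm:eval} with accuracy $\nu/8$. On the original scale the error is at most $\nu\widehat\sigma/8\le\nu(Q-2)/2$. The cost is at most $(p\Lambda)^Cm$, because \eqref{eq:basic} gives $\cC(\nu/8,h')\le m+m(8/\nu)^{2/5}$ for every $h'$.

In both cases the residuals are bounded by $\exp\{(p\Lambda)^C\}$, which affects only the polynomial factor. Medians of repetitions make all answers valid with probability at least $0.9$. Run the procedure with $\eps/4$ in place of $\eps$, and broadcast the result.
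\end{proof}

\section{Proof of Theorem \ref{thm:low}}

We first prove a many-party lower bound for a sum of inner products. For one player this is a form of the gap-Hamming problem \citep{cr2012}, and the covariance argument is related to that of \citet{vidick2012}.

\begin{lemma}\label{lem:ip}
There is an absolute constant $k_0\ge32$ such that the following holds for $k\ge k_0$. Let $\bxi_1,\dots,\bxi_M,\bz$ be independent and uniform on $\{-1,1\}^k$, and put $S=\sum_j\langle\bxi_j,\bz\rangle$. Let $B_1,\dots,B_M$ be disjoint node sets, where the inputs in $B_j$ depend only on $\bxi_j$. The remaining nodes act as a single party that knows $\bz$. Suppose that after at most $T$ rounds this party outputs $\widehat S$ with $\E(\widehat S-S)^2\le Mk/16$. If $Y_j$ is the number of bits sent in either direction across the boundary of $B_j$, then
\[
\sum_j\E Y_j\ge\frac{cMk}{\log(2mT)} .
\]
\end{lemma}

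\begin{proof}
\emph{Large sets have large variance in almost all directions.} Let $0<\delta\le1/40$, and let $X\subseteq\{-1,1\}^k$ have density at least $e^{-\delta k}$. Write $\boldsymbol\mu$ and $\mathbf C_X$ for the mean and covariance of the uniform law on $X$.

Let $\mathbf P$ be an orthogonal projection of rank $u$, and let $\mathbf g$ be standard Gaussian. For $\bxi$ uniform on the whole cube,
\[
\E e^{\|\mathbf P\bxi\|_2^2/4}=\E e^{\langle\mathbf P\mathbf g,\bxi\rangle/\sqrt2}\le\E e^{\|\mathbf P\mathbf g\|_2^2/4}=2^{u/2}.
\]
Restricting to $X$ and using Jensen's inequality gives $\E_X\|\mathbf P\bxi\|_2^2\le4\delta k+2u$. In particular, $\|\boldsymbol\mu\|_2^2\le4\delta k+2$. At most $k/10$ eigenvalues of $\mathbf C_X$ exceed $10$, so their sum is at most $4\delta k+k/5$.

Let $\mathbf C'$ be $\mathbf C_X$ with these eigenvalues replaced by zero. Since $\tr\mathbf C_X=k-\|\boldsymbol\mu\|_2^2$, we have
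\[
\mathbf 0\preceq\mathbf C'\preceq\mathbf C_X,\qquad\tr\mathbf C'\ge k/2,\qquad\|\mathbf C'\|_{\rm op}\le10,\qquad\|\mathbf C'\|_F^2\le10k .
\]
The Hanson--Wright inequality \citep{rv2013} states that, for independent uniform signs,
\[
\PP(|\bz^\top\mathbf A\bz-\tr\mathbf A|>x)\le2\exp\{-c\min(x^2/\|\mathbf A\|_F^2,\,x/\|\mathbf A\|_{\rm op})\}.
\]
Applied to $\mathbf C'$, it gives an absolute constant $c_0>0$ with
\begin{equation}\label{eq:HW}
\PP(\bz^\top\mathbf C_X\bz<k/4)\le2e^{-c_0k}.
\end{equation}
Fix $\delta=\min(1/40,c_0)$.

\emph{Transcripts.} Condition on the random bits of the protocol. Let $\Pi_j$ list the bits crossing the boundary of $B_j$, with their rounds and directed edges. For a possible list $\pi$, let $X_j(\pi)$ be the set of inputs on which the nodes of $B_j$, when given the incoming messages of $\pi$, send exactly the outgoing messages of $\pi$. This set does not depend on $\bz$ or on the other lists.

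By induction over rounds, given $\bz$ and all the lists, $(\bxi_1,\dots,\bxi_M)$ is uniform on $\prod_jX_j(\Pi_j)$. The output $\widehat S$ is a function of $\bz$ and the lists. Therefore
\begin{equation}\label{eq:var}
\E(\widehat S-S)^2\ge\sum_j\E\,\bz^\top\mathbf C_{X_j(\Pi_j)}\bz .
\end{equation}

Call a list short if it has at most $y_0=\delta k/\{2\log(4m^2T)\}$ bits. There are at most $e^{\delta k/2}$ short lists. Fix $j$. The probability that $\bxi_j$ belongs to some $X_j(\pi)$ with $\pi$ short and density below $e^{-\delta k}$ is at most $e^{-\delta k/2}$. By \eqref{eq:HW}, the probability that $\bz^\top\mathbf C_{X_j(\pi)}\bz<k/4$ for one of the other short lists is at most $2e^{-c_0k/2}$. For $k\ge k_0$ these two probabilities sum to at most $1/4$.

Thus the $j$th term of \eqref{eq:var} is at least $(k/4)\{\PP(Y_j\le y_0)-1/4\}$. This remains true after averaging over the random bits. The hypothesis on $\widehat S$ now gives $\sum_j\PP(Y_j\le y_0)\le M/2$, and hence $\sum_j\E Y_j\ge My_0/2$.
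\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Extra covariates can be set to zero, so take $p=1$. Symmetry of the kernel gives $l_h(u)=\E\max(|u|,h|V|)$. Hence, for $h>0$,
\begin{equation}\label{eq:lh}
0\le l_h(u)-|u|\le2he^{-|u|/h}\le\tfrac12 .
\end{equation}
For $h=0$ the difference is zero.

\emph{Step 1: the term $m$.} Let one observation be $(x,y)=(N,\pm N)$, and let all others be $(0,0)$. Both data sets satisfy Assumption \ref{a:data}. By \eqref{eq:lh}, every $\eps$-solution has the sign of this response. Run the protocol on both data sets with the same random bits. Each of the other $m-1$ nodes must give different outputs with probability at least $1/3$. To do so it must receive a bit in one of the two runs. The cost is therefore at least $(m-1)/6$.

Now fix a packing attaining the maximum in \eqref{eq:C}, and let $k_*$ be the minimum appearing there. Put $k=\lfloor k_*/(C_2\Lambda)\rfloor$ for a large constant $C_2$. If $k<k_0$, then $\cC(\eps,h)\le C\Lambda m$ by \eqref{eq:basic}, and we are done. So assume $k\ge k_0$.

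\emph{Step 2: the data.} Keep the $M'=\lceil M/2\rceil$ sets whose neighborhoods $A_j^{[r]}$ have the smallest masses. The set $O$ of nodes outside these neighborhoods has mass at least $1/3$. Put
\[
a=\Big\lfloor\frac{\omega N}{320k}\Big\rfloor\ge\frac{\omega N}{640k},\qquad b=aM,\qquad g=\frac1{kM\omega}\ge h\Lambda .
\]
Let $\bxi_1,\dots,\bxi_{M'},\bz\in\{-1,1\}^k$ and $\theta\in[-2k,2k]$. We specify each observation by its residual, which is an affine function of $\beta$.
\begin{itemize}
\item For each $u=1,\dots,k$, the set $A_j$ holds $a$ copies of each of
\[
g(1+\beta)(4u+\xi_{j,u})\quad\text{and}\quad-g(1-\beta)(4u+\xi_{j,u}).
\]
\item For each $u=1,\dots,k$, the set $O$ holds $b$ copies of each of
\[
g(1+\beta)(4u+z_u)\quad\text{and}\quad-g(1-\beta)(4u-z_u).
\]
\item The set $O$ also holds $b$ copies of each of $\pm g(10k+\theta\beta)$.
\item All other residuals are identically zero.
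\end{itemize}

There is room for these observations: $2ka\le\omega N$, and at most $6kb\le3M\omega N/160$ observations are nonzero. All covariates and responses are bounded by $10kg=10/(M\omega)\le N$. By \eqref{eq:lh},
\[
L_h(0)\le\frac12+2\cdot\frac{3M\omega}{160}\cdot\frac{10}{M\omega}<1 .
\]
At least $N/2$ residuals are identically zero. Their pairs with the residuals in the second item give $L_h(\beta)\ge4gk^2b|\beta|/N\ge|\beta|/160$. So the minimizers satisfy $|\beta|\le160\le N$, and Assumption \ref{a:data} holds.

\emph{Step 3: the slope of the loss encodes $S$.} For $|\beta|\le1/2$, the residuals form five blocks in a fixed order. These are the lower block involving $\theta$, the block with factor $1-\beta$, the zeros, the block with factor $1+\beta$, and the upper block involving $\theta$. Any two residuals are either identical functions of $\beta$ or at least $g$ apart.

Write the residuals of the fourth block as $g(1+\beta)P_i$, $i=1,\dots,N_+$, and define
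\[
G(\bxi,\bz)=\sum_{i,i'\le N_+}|P_i-P_{i'}|+2(N-N_+-2b)\sum_{i\le N_+}P_i .
\]
In the sum over pairs from different blocks, each residual has coefficient twice the number of observations in lower blocks minus twice the number in higher blocks. Hence
\begin{equation}\label{eq:lin}
N^2L_0(\beta)=g(1+\beta)G(\bxi,\bz)+g(1-\beta)G(\bxi,-\bz)+4gb(N-b)(10k+\theta\beta).
\end{equation}
The distance $|4u+\xi_{j,u}-4u'-z_{u'}|$ is affine in the two signs when $u\ne u'$. It equals $1-\xi_{j,u}z_u$ when $u=u'$. Thus, for known functions $G_1$ and $G_2$,
\[
G(\bxi,\bz)=G_1(\bxi)+G_2(\bz)-2abS,\qquad S=\sum_{j\le M'}\langle\bxi_j,\bz\rangle .
\]
By \eqref{eq:lin}, $L_0$ is affine on $[-1/2,1/2]$ with slope $\gamma(\theta-\theta^*)$, where
\[
\gamma=\frac{4gb(N-b)}{N^2},\qquad\theta^*=\frac{4abS-G_2(\bz)+G_2(-\bz)}{4b(N-b)} .
\]
Replacing $\bz$ by $-\bz$ moves $kb$ of the $P_i$ by two each, and so changes $G$ by at most $4kbN$. Hence $|\theta^*|\le2k$. Also $\gamma k\le1$.

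By \eqref{eq:lh} and $g\ge h\Lambda$, the difference $L_h-L_0$ on $[-1/2,1/2]$ is a constant plus a term in $[0,\eps/2]$. If $\gamma(\theta-\theta^*)>3\eps$, then $L_h(0)>L_h(-1/2)+\eps$, and convexity forces every $\eps$-solution to be negative. Likewise, every $\eps$-solution is positive if $\gamma(\theta-\theta^*)<-3\eps$.

\emph{Step 4: recovering $S$.} Let the sign vectors be independent and uniform, and let the nodes of $O$ communicate among themselves for free. They perform bisection on $\theta\in[-2k,2k]$ for $O(\Lambda)$ steps. At each step they use the majority sign from $O(\Lambda)$ independent runs of the protocol. Only data in $O$ change between runs.

With probability at least $1-N^{-3}$, this locates $\theta^*$ to within $4\eps/\gamma$. Since $O$ knows $\bz$, it obtains $S$ to within
\[
\frac{\eps N^2}{gab}\le640^2\,\frac{\eps k^3}{\omega}\le\sqrt{M'k/32}.
\]
The last inequality uses $k\le C_2^{-1}(\omega\sqrt M/\eps)^{2/5}$. After the estimate is truncated to $[-M'k,M'k]$, its error never exceeds $N$. Its mean squared error is therefore at most $M'k/32+1\le M'k/16$.

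\emph{Step 5: adding over cuts.} For each $\rho=1,\dots,r$, apply Lemma \ref{lem:ip} to this same experiment with $B_j=A_j^{[\rho]}$. The set $O$ lies outside all these sets, and there are at most $C\Lambda^2T$ rounds. So the expected number of bits crossing the boundaries, summed over $j$, is at least $cM'k/(\Lambda+\log T)$.

The inner endpoint of a boundary edge determines both $j$ and $\rho$. Each edge is therefore counted at most twice when we sum over $\rho$. The experiment uses $O(\Lambda^2)$ runs, so the protocol has cost at least
\[
\frac{c\,rM'k}{\Lambda^2(\Lambda+\log T)}\ge\frac{c'\,rMk_*}{\Lambda^3(\Lambda+\log T)} .
\]
Together with Step 1, this proves the theorem.
\end{proof}

\section{Proofs of Theorem \ref{thm:W} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{thm:W}]
\emph{Upper bound.} Round each $x_i$ to $O(\Lambda)$ binary digits. Take a binary tree of integer intervals $I$ covering $[1,U]$, and let $I^-$ and $I^+$ be the lower and upper halves of $I$. Then
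\[
\operatorname{sign}(e-e')=\sum_I\big\{\mathbf 1(e\in I^+)\mathbf 1(e'\in I^-)-\mathbf 1(e\in I^-)\mathbf 1(e'\in I^+)\big\}.
\]
Since $W=2N^{-2}\sum_{i,j}x_i\operatorname{sign}(e_i-e_j)$, we can write $W=2\langle\sum_i\mathbf u_i,\sum_i\mathbf u_i'\rangle$. Here $\mathbf u_i$ and $\mathbf u_i'$ depend only on observation $i$, have dimension $O(U)$, and have $\ell_1$ norms $O(\Lambda/N)$.

By polarization it suffices to estimate the squared norms of $\sum_i(\mathbf u_i\pm\mathbf u_i')$. After division by $C\Lambda$ and truncation of the entries, these vectors satisfy \eqref{eq:sparse} with $q=1$ and all observations active. Lemma \ref{lem:agg}, with accuracy $\eps/\Lambda^C$ and $s=3/2$, gives the result.

\emph{Lower bound.} First choose $\lfloor N/2\rfloor$ observations in the $\lceil m/2\rceil$ heaviest nodes. Give them $x_i=1$ and a common residual, either $1$ or $3$. Give all others $(x_i,e_i)=(0,2)$. Then $|W|\ge4/9$, and the remaining nodes must learn the sign of $W$. As in Step 1 above, the cost is at least $cm$.

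Now fix a maximizing packing, and put $k=\lfloor c\min\{\omega N,(\omega\sqrt M/\eps)^{2/3}\}\rfloor$ with $c$ small. By \eqref{eq:basic} we may assume $k\ge k_0$. Define $M'$ and $O$ as in Step 2, and put $a=\lfloor\omega N/k\rfloor$ and $b=\lfloor N/(3k)\rfloor$.

For each $u\le k$, let $A_j$ hold $a$ copies of $(x,e)=(1,4u+\xi_{j,u})$, and let $O$ hold $b$ copies of $(0,4u+1-z_u)$. All other observations are $(0,1)$. Only pairs with the same $u$ are affected when $\bz$ changes sign, and
\[
W(\bxi,\bz)-W(\bxi,-\bz)=\frac{2ab}{N^2}\Big(S+M'\sum_uz_u\Big).
\]
Medians of $O(\Lambda)$ runs on these two data sets therefore determine $S$ to within
\[
\eps N^2/(ab)\le C\eps k^2/\omega\le\sqrt{M'k/32},
\]
with probability at least $1-N^{-3}$. Truncate the estimate as in Step 4, and add the bounds of Lemma \ref{lem:ip} over cuts as in Step 5. The cost is at least $crMk/\{\Lambda(\Lambda+\log T)\}$.
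\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Fix $M$ and write $u=M\omega\in(0,1]$. The minimum in \eqref{eq:C} is at least $k$ exactly when
\[
\max\{kM/N,\ k^{5/2}\sqrt M\eps\}\le u\le1/(kh).
\]
Its largest value over $u\in(0,1]$ is therefore $\Psi(N/M,\sqrt M\eps,h)$. This value is nonincreasing in $M$, while its product with $M$ is nondecreasing.

(a) The singletons form a $(1,m,\omega)$-packing for every $\omega\le1/m$, which gives the lower bound. Every packing has $r\le d_{\mathcal G}$ and $M\le m$, which gives the upper bound.

(b) The upper bound follows from $rM\le m$. For the lower bound, take $M=1$, let $A_1$ be the first $\lceil m/4\rceil$ nodes, and let $r=\max(1,\lfloor m/4\rfloor)$. This is a packing for every $\omega\le1/4$. Restricting $u$ to $(0,1/4]$ loses at most a factor four.

(c) For $h=0$ we may take $\omega=\min_jw(A_j)$. Then $\omega N\ge n\ge\eps^{-2/5}\ge(\omega\sqrt M/\eps)^{2/5}$, which proves the formula. Singletons give $\Gamma\ge m^{4/5}$, and \eqref{eq:basic} gives $rM^{6/5}\omega^{2/5}\le rM^{4/5}\le m$. On a square grid each neighborhood in a packing has at least $cr^2$ nodes. Hence $M\le Cm/r^2$ and $rM^{4/5}\le Cm^{4/5}$.
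\end{proof}

\end{document}
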